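\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, enumitem, geometry, hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On a Binary Splitting of the Ternary Ohta--Kawasaki Free Energy and Its Noncyclic Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Ren and Wei conjectured that the one-dimensional global minimizers of the ternary Ohta--Kawasaki free energy have the cyclic pattern $ABC\cdots ABC$. Xu and Du showed that, for some parameters, the pattern $ABAC\cdots ABAC$ has lower free energy than the cyclic pattern with uniform layer widths. We give a simpler, self-contained proof of their result. By incompressibility, the ternary free energy is a sum of three binary ones, and a single scalar identity evaluates all of them. When the three binary coefficients are nonnegative, as they are in the example of Xu and Du, the same identity excludes cyclic patterns with arbitrary layer widths. It also identifies the global minimizers for certain parameters.

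\section{Introduction}

An $ABC$ triblock copolymer is a chain made of three blocks of different monomers. Unlike monomers tend to segregate, but the bonds between the blocks only allow them to do so on a small scale, and layered structures are among the results. The ternary Ohta--Kawasaki (O--K) free energy \cite{NO,OK,RW1} describes this competition.

We consider its sharp interface version on the periodic cell $\Omega=\mathbb R/\mathbb Z$. A \emph{configuration} is a partition of $\Omega$ into finitely many intervals, called layers, each of type $A$, $B$ or $C$, with neighboring layers of different types. The three types occupy sets $\Omega_1,\Omega_2,\Omega_3$ of prescribed lengths $(\omega_1,\omega_2,\omega_3)=(a,b,c)$, where $a,b,c>0$ and $a+b+c=1$. The free energy is
\begin{equation}\label{J}
J=\sum_{i<j}c_{ij}\,\#(\partial\Omega_i\cap\partial\Omega_j)
+\sum_{i,j=1}^3\gamma_{ij}\int_\Omega\int_\Omega\big(\one_{\Omega_i}(x)-\omega_i\big)G(x,y)\big(\one_{\Omega_j}(y)-\omega_j\big)\dd x\dd y.
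\end{equation}
In the first (short range) term, the interfacial tensions $c_{ij}=c_{ji}>0$ satisfy the triangle inequalities. In the second (long range) term, $G$ is the periodic Green's function of $-\mathrm d^2/\mathrm dx^2$, and $[\gamma_{ij}]$ is the matrix of Ren and Wei \cite{RW1},
\begin{equation}\label{matrix}
[\gamma_{ij}]=\kappa
\begin{bmatrix}
\frac{b+c}{a^2}&-\frac{c}{ab}&-\frac{b}{ac}\\[3pt]
-\frac{c}{ab}&\frac{a+c}{b^2}&-\frac{a}{bc}\\[3pt]
-\frac{b}{ac}&-\frac{a}{bc}&\frac{a+b}{c^2}
\end{bmatrix},
\qquad \kappa=\frac{3\gamma}{4(ab+bc+ca)},\quad\gamma>0.
\end{equation}
It is positive semi-definite, since its quadratic form is $\kappa\sum_{i<j}(1-\omega_i-\omega_j)(z_i/\omega_i-z_j/\omega_j)^2$.

A configuration is \emph{cyclic} if its layers read $ABC\cdots ABC$ or $ACB\cdots ACB$, whatever their widths. We write $(ABC)^n$ and $(ABAC)^n$ for the configurations in which the indicated word is repeated $n$ times and all layers of the same type have the same width. Ren and Wei conjectured that every global minimizer of $J$ is cyclic \cite[Conjecture 4.10]{RW2}. The main result of Xu and Du against this conjecture \cite[Proposition 3.1]{XD} states that there are $a,b,c$ and $\{c_{ij}\}$ for which
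\begin{equation}\label{XD}
\min_{n\in\mathbb N}J\big((ABAC)^n\big)<\min_{n\in\mathbb N}J\big((ABC)^n\big)\qquad\text{for all large }\gamma.
\end{equation}
Their example is $a=0.14$, $b=c=0.43$ and $c_{12}=c_{13}=c_{23}=1$.

In this work we prove \eqref{XD} by separating the three species. Once this is done, the two patterns differ only in the contribution of $A$, which has twice as many layers in $(ABAC)^n$ as in $(ABC)^n$. No coupled integral has to be computed, and no optimization over $n$ is needed. The argument covers all parameters for which the asymptotic comparison in \cite{XD} favors $ABAC$. For their example and many others, it also gives more than \eqref{XD}: no cyclic configuration, uniform or not, is a global minimizer for large $\gamma$.

The paper is organized as follows: Section \ref{background} reviews related work; Section \ref{splitting} contains the two lemmas we need; Section \ref{comparison} proves the main result, Theorem \ref{main}; Section \ref{exact} records a by-product on exact minimizers; Section \ref{discussion} discusses the scope of the method; Appendix \ref{closed} checks our expressions against the known ones.

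\section{Background and related studies}\label{background}

\subsection{Binary systems}

With two species, the layers of a 1-D configuration must alternate, and the minimizers are known to be periodic. We refer to M\"uller \cite{M} for a closely related functional, to Ren and Wei \cite{RW0,RW3} for the O--K free energy, and to Giuliani, Lebowitz and Lieb \cite{GLL} and Frank and Lieb \cite{FL} for other approaches. In particular, the optimality of equal and equally spaced layers in Lemma \ref{binary} is known, as is the use of convexity in the widths to obtain it. We include a short proof, in a form that also handles unequal spacing.

\subsection{Ternary systems}

Ren and Wei \cite{RW2} showed that the uniform cyclic configurations are local minimizers and computed their free energy. Xu and Du \cite{XD} quote that formula and outline an analogous calculation for $(ABAC)^n$. Each calculation solves a piecewise defined system for a vector field, and then integrates the quadratic form of \eqref{matrix} along the solution. They obtain \eqref{XD} by expanding both minima as $\gamma\to\infty$ and evaluating the coefficients of $\gamma^{1/3}$. Cyclic configurations with nonuniform widths enter their comparison only through a numerical search. We know of no other proof of \eqref{XD}.

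Several earlier ideas are used below. Writing the short range term as a weighted sum of three perimeters is standard, see \cite{vGP} and \cite[Equations (1.7) and (1.8)]{ABLW}. The same weights appear in the diagonal gradient energy of Boyer and Lapuerta \cite{BL}. We apply this device to the long range term as well. Xu and Du observed that incompressibility allows different matrices to give the same long range term \cite[Appendix E]{XD}. They select the representative that annihilates $[a,b,c]^{\rm T}$, whereas we select the diagonal one. For a discrete model, they also minimize a sum of three pairwise interactions term by term \cite[Proposition B.6]{XD}. None of these results is assumed in our proofs.

\section{Splitting of the ternary O--K free energy}\label{splitting}

\subsection{Reduction to three binary systems}

Let $n_i$ be the number of layers in $\Omega_i$, and let $w_i$ be the continuous periodic function defined by
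\[
w_i'=\one_{\Omega_i}-\omega_i,\qquad\int_\Omega w_i=0.
\]
For $\{i,j,k\}=\{1,2,3\}$, set
\begin{equation}\label{coefficients}
s_i=c_{ij}+c_{ik}-c_{jk}\geqslant0,\qquad\lambda_i=\gamma_{ii}-\gamma_{ij}-\gamma_{ik}+\gamma_{jk}.
\end{equation}

\begin{lemma}\label{split}
Every configuration satisfies $\displaystyle J=\sum_{i=1}^3\Big(s_in_i+\lambda_i\int_\Omega w_i^2\Big)$.
\end{lemma}

\begin{proof}
Since $c_{ij}=(s_i+s_j)/2$ and each layer has two endpoints, the short range term is $\sum_is_in_i$. The derivative of $\int_\Omega G(\cdot,y)(\one_{\Omega_j}(y)-\omega_j)\dd y$ is $-w_j$, so integration by parts turns the long range term into $\sum_{i,j}\gamma_{ij}\int_\Omega w_iw_j$. The sum $w_1+w_2+w_3$ has zero derivative and zero mean, and thus vanishes. Hence $2w_iw_j=w_k^2-w_i^2-w_j^2$, which eliminates the cross terms and leaves $\sum_i\lambda_i\int_\Omega w_i^2$.
\end{proof}

\subsection{The binary term}

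We call the components of $\Omega\setminus\Omega_i$ the \emph{gaps} of $\Omega_i$. We say that $\Omega_i$ is \emph{evenly spaced} if its layers have equal widths and its gaps have equal widths.

\begin{lemma}\label{binary}
Fix $i$ and write $w,\omega,n$ for $w_i,\omega_i,n_i$. If the gaps of $\Omega_i$ have widths $g_1,\dots,g_n$, then
\begin{equation}\label{bound}
\int_\Omega w^2\;\geqslant\;\frac{\omega^2}{12(1-\omega)}\sum_{l=1}^ng_l^3\;\geqslant\;\frac{\omega^2(1-\omega)^2}{12\,n^2}.
\end{equation}
The first inequality is an equality if $\Omega_i$ is symmetric about the midpoint of each gap. Both are equalities if and only if $\Omega_i$ is evenly spaced.
\end{lemma}

\begin{proof}
By periodicity, $0=\int_\Omega w^2w'=\int_{\Omega_i}w^2-\omega\int_\Omega w^2$. On the $l$-th gap, whose midpoint we denote by $x_l$, the function $w$ is affine with slope $-\omega$. Therefore
\[
(1-\omega)\int_\Omega w^2=\int_{\Omega\setminus\Omega_i}w^2=\sum_{l=1}^n\Big(g_l\,w(x_l)^2+\frac{\omega^2g_l^3}{12}\Big).
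\]
This gives the first inequality. The second follows from $\sum_lg_l=1-\omega$ by convexity.

If $\Omega_i$ is symmetric about $x_l$, then $-w(2x_l-\cdot)$ has the same derivative and mean as $w$, so it equals $w$ and $w(x_l)=0$. This proves both sufficient conditions for equality. Conversely, two equalities force equal gaps and $w(x_l)=0$ for all $l$. Then $w$ rises by the same amount across every layer of $\Omega_i$, so those layers are equal too.
\end{proof}

\section{Global minimizers in 1-D}

\subsection{Comparison of $ABC$ and $ABAC$}\label{comparison}

Set $\mu_i=\lambda_i\,\omega_i^2(1-\omega_i)^2/12$. By Lemma \ref{binary}, an evenly spaced $\Omega_i$ contributes exactly $s_in_i+\mu_i/n_i^2$ to $J$. Moreover,
\begin{equation}\label{lower}
J\geqslant\sum_{i=1}^3\Big(s_in_i+\frac{\mu_i}{n_i^2}\Big)\quad\text{for every configuration, if }\lambda_1,\lambda_2,\lambda_3\geqslant0.
\end{equation}
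In $(ABC)^n$ all three sets are evenly spaced. In $(ABAC)^n$ so are $\Omega_2$ and $\Omega_3$, while $\Omega_1$ has $n$ gaps of width $b/n$ and $n$ gaps of width $c/n$, and is symmetric about the midpoint of each. The two lemmas thus give, regardless of the signs of $\lambda_i$,
\begin{align}
J\big((ABC)^n\big)&=Pn+\frac M{n^2},&P&=s_1+s_2+s_3,&M&=\mu_1+\mu_2+\mu_3,\label{ABC}\\
J\big((ABAC)^n\big)&=Qn+\frac N{n^2},&Q&=2s_1+s_2+s_3,&N&=\frac{b^3+c^3}{(b+c)^3}\,\mu_1+\mu_2+\mu_3.\label{ABAC}
\end{align}
Here $Q\geqslant P>0$, and $M,N$ are nonnegative multiples of $\gamma$ because \eqref{matrix} is positive semi-definite.

\begin{theorem}\label{main}
Fix $a,b,c$ and $\{c_{ij}\}$.
\begin{enumerate}[label=(\roman*)]
\item If $Q^2N<P^2M$, then \eqref{XD} holds.
\item If in addition $\lambda_1,\lambda_2,\lambda_3\geqslant0$, then for all large $\gamma$ some $(ABAC)^m$ has strictly lower free energy than every cyclic configuration.
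\item Both hypotheses hold if $c_{12}=c_{13}=c_{23}$, $b=c$ and $a\leqslant0.18$. This includes the example of \cite{XD}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each $n$ we find $m$ with $Qm+N/m^2<Pn+M/n^2$. First take $m=\lfloor Pn/Q\rfloor$. Then $Qm\leqslant Pn$, and $Nn^2/m^2\to NQ^2/P^2<M$ as $n\to\infty$. So this choice works for all $n$ beyond some $n_0$, which does not depend on $\gamma$. For the finitely many $n\leqslant n_0$, take $m=n$. Since $N<MP^2/Q^2\leqslant M$, the gain $(M-N)/n^2$ is a positive multiple of $\gamma$, and it exceeds the cost $(Q-P)n$ once $\gamma$ is large.

(ii) A cyclic configuration has $n_1=n_2=n_3=n$ for some $n$. By \eqref{lower} and \eqref{ABC}, its free energy is at least that of $(ABC)^n$, so (i) applies.

(iii) With $b=c$ and $t=a/b$, we read off from \eqref{matrix} and \eqref{coefficients} that
\begin{equation}\label{mu}
\mu_1=\frac{\kappa b^3}{3}(2+2t-t^3),\qquad\mu_2=\mu_3=\frac{\kappa b^3}{12}(1+2t)(1+t)^2.
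\end{equation}
For $a\leqslant0.18$ we have $t<0.45$, so all $\mu_i$, and hence all $\lambda_i$, are positive. Equal tensions give $Q/P=4/3$, and
\[
9M-16N=5\mu_1-14\mu_2=\frac{\kappa b^3}{6}\big(13-8t-35t^2-24t^3\big).
\]
The last factor decreases in $t>0$ and equals $0.1255$ at $t=0.45$, so it is positive.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Global minimizers exist, so Theorem \ref{main} does contradict the conjecture. Indeed, a minimizing sequence has a bounded number of layers, and their endpoints converge along a subsequence. In the limit the $w_i$ converge uniformly and the $n_i$ cannot increase. Since $s_i\geqslant0$, Lemma \ref{split} shows that the limit is a minimizer.

\item The inequalities verified in part (iii) are strict, so they persist under small changes of $a,b,c$ and $\{c_{ij}\}$.

\item If one only wants some parameters satisfying \eqref{XD}, the comparison is immediate. Take $a=b=c$ and $(c_{12},c_{13},c_{23})=(1,1,2)$, for which one triangle inequality is an equality. Then $s_1=0$, and $\mu_i=\gamma/12$ by \eqref{mu}. Doubling the number of $A$ layers costs nothing and lowers the long range term by $\gamma/(16n^2)$, for every $n$ and every $\gamma>0$.
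\end{enumerate}
\end{remark}

\subsection{Exact minimizers}\label{exact}

The bound \eqref{lower} holds for all patterns. It therefore determines the global minimizers whenever the three species prefer compatible numbers of layers.

\begin{proposition}\label{exactprop}
Assume that $\lambda_1,\lambda_2,\lambda_3>0$, and that $m\mapsto s_im+\mu_i/m^2$ has a unique minimizer $m_i\in\mathbb N$ for each $i$. Then, up to translation and reflection,
\begin{enumerate}[label=(\roman*)]
\item $(ABC)^n$ is the only global minimizer if $(m_1,m_2,m_3)=(n,n,n)$;
\item $(ABAC)^n$ is the only global minimizer if $(m_1,m_2,m_3)=(2n,n,n)$ and $b=c$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the stated configuration each $\Omega_i$ is evenly spaced with $m_i$ layers, so it attains the least possible value of the right-hand side of \eqref{lower}. By Lemma \ref{binary}, the same must be true of any global minimizer. Such a minimizer is $1/n$-periodic. One period contains one $B$ layer, one $C$ layer, and either one $A$ layer or two equal $A$ layers. In the latter case $B$ and $C$ must separate the two $A$ layers, and the claim follows.
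\end{proof}

\begin{remark}
Let $c_{12}=c_{13}=c_{23}=1$, so that $s_i=1$. The unique minimizer $m_i$ equals $m$ precisely when $\tau_{m-1}<\mu_i<\tau_m$, where $\tau_m=m^2(m+1)^2/(2m+1)$.
\begin{enumerate}[label=(\roman*)]
\item For $a=0.14$ and $b=c=0.43$, formula \eqref{mu} gives $0.1703<\mu_1/\gamma<0.1704$ and $0.04722<\mu_2/\gamma<0.04723$. Since $(\tau_1,\dots,\tau_4)=(\frac43,\frac{36}5,\frac{144}7,\frac{400}9)$, the global minimizer is $ABAC$ for $8\leqslant\gamma\leqslant28$ and $(ABAC)^2$ for $121\leqslant\gamma\leqslant152$.

\item For $a=b=c$ we have $\mu_i=\gamma/12$, so the global minimizer is cyclic for every $\gamma$ outside the discrete set $\{12\tau_m\}$. This agrees with the numerical observations in \cite[Section 3]{XD}.
\end{enumerate}
\end{remark}

\section{Discussion}\label{discussion}

The splitting explains why a minority species tends to appear twice per period. When $b=c$, formula \eqref{mu} shows that $\mu_1/\mu_2\to8$ as $a\to0$. The number of layers preferred by species $i$ is approximately $(2\mu_i/s_i)^{1/3}$. With equal tensions, a rare species $A$ therefore prefers about twice as many layers as $B$ or $C$, and $ABAC$ provides exactly this ratio.

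Parts (i) and (ii) of Theorem \ref{main} use only that $[\gamma_{ij}]$ is symmetric, positive semi-definite and proportional to $\gamma$. They apply equally to the other such matrices discussed in \cite[Section 5]{XD}. The splitting itself is special to three phases, because a quadratic form on the plane $w_1+w_2+w_3=0$ has exactly three coefficients.

Two questions are left open. If some $\lambda_i$ is negative, which happens for \eqref{matrix} when $\omega_i\geqslant1/2$, then Theorem \ref{main}-(i) remains valid but we obtain no bound for nonuniform cyclic configurations. Also, we do not identify the global minimizers when the preferred numbers of layers are incompatible.

\appendix

\section{Closed forms of the free energies}\label{closed}

The following check is not needed in the proofs. Let $p=ab+bc+ca$ and $q=abc$. From \eqref{matrix} and \eqref{coefficients},
\[
\lambda_i=\kappa\,\frac{p-3q-\omega_i^2}{q\,\omega_i}.
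\]
Using $\sum_i\omega_i(1-\omega_i)^2=p+3q$ and $\sum_i\omega_i^3(1-\omega_i)^2=p^2-5pq$, we find $M=\kappa(5p-9q)/12$. Also $M-N=3bc\,\mu_1/(b+c)^2=\kappa(p-3q-a^2)/4$. Hence
\[
M=\frac\gamma{16}\Big(5-\frac{9q}p\Big),\qquad N=\frac\gamma{16}\Big(2+\frac{3a^2}p\Big),\qquad P=c_{12}+c_{13}+c_{23},\qquad Q=2(c_{12}+c_{13}).
\]
So \eqref{ABC} and \eqref{ABAC} coincide with \cite[Equations (3.1) and (3.2)]{XD}. The condition $Q^2N<P^2M$ is exactly the condition under which their coefficient of $\gamma^{1/3}$ is smaller for $ABAC$ than for $ABC$.

\begin{thebibliography}{99}

\bibitem{ABLW} S. Alama, L. Bronsard, X. Lu and C. Wang, Core shells and double bubbles in a weighted nonlocal isoperimetric problem, arXiv:2212.06381.

\bibitem{BL} F. Boyer and C. Lapuerta, Study of a three component Cahn--Hilliard flow model, \emph{ESAIM: M2AN} 40 (2006), 653--687.

\bibitem{FL} R. L. Frank and E. H. Lieb, Periodic energy minimizers for a one-dimensional liquid drop model, \emph{Lett. Math. Phys.} 109 (2019), 2069--2081.

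\bibitem{vGP} Y. van Gennip and M. A. Peletier, Copolymer--homopolymer blends: global energy minimisation and global energy bounds, \emph{Calc. Var. Partial Differential Equations} 33 (2008), 75--111.

\bibitem{GLL} A. Giuliani, J. L. Lebowitz and E. H. Lieb, Modulated phases of a 1D sharp interface model in a magnetic field, arXiv:0905.3758.

\bibitem{M} S. M\"uller, Singular perturbations as a selection criterion for periodic minimizing sequences, \emph{Calc. Var. Partial Differential Equations} 1 (1993), 169--204.

\bibitem{NO} H. Nakazawa and T. Ohta, Microphase separation of ABC-type triblock copolymers, \emph{Macromolecules} 26 (1993), 5503--5511.

\bibitem{OK} T. Ohta and K. Kawasaki, Equilibrium morphology of block copolymer melts, \emph{Macromolecules} 19 (1986), 2621--2632.

\bibitem{RW0} X. Ren and J. Wei, On the multiplicity of solutions of two nonlocal variational problems, \emph{SIAM J. Math. Anal.} 31 (2000), 909--924.

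\bibitem{RW3} X. Ren and J. Wei, On energy minimizers of the diblock copolymer problem, \emph{Interfaces Free Bound.} 5 (2003), 193--238.

\bibitem{RW1} X. Ren and J. Wei, Triblock copolymer theory: free energy, disordered phase and weak segregation, \emph{Physica D} 178 (2003), 103--117.

\bibitem{RW2} X. Ren and J. Wei, Triblock copolymer theory: ordered ABC lamellar phase, \emph{J. Nonlinear Sci.} 13 (2003), 175--208.

\bibitem{XD} Z. Xu and Q. Du, On the ternary Ohta--Kawasaki free energy and its one-dimensional global minimizers, arXiv:2111.09877.

\end{thebibliography}

\end{document}
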